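# The Exact Logarithmic Gain of Linear Support-Boundary Models over Fixed Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

If a Poisson support boundary is constant on $K$ known bins, its integral can be estimated with variance $K/n^2$. We determine how much is gained by using another $K$-dimensional linear space that contains the constants and, like equal bins, has constant Christoffel function. The smallest minimax risk among such spaces is $(2+o(1))K/(n^2\log K)$, and a Haar space attains it. A second lower bound has no logarithm: the gain is at most a constant times one plus an explicit energy of the space. In particular, trigonometric polynomials have risk of exact order $K/n^2$. Over the same spaces, the largest range in which the integral posterior is insensitive to log-Lipschitz priors, uniformly over all truths in the space, is $K=o(n^{2/3}(\log n)^{1/3})$. With bounded energy, the range $K=o(n^{2/3})$ known for equal bins cannot be enlarged.

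## 1 Experiment, prior work and main result

A *model* is a linear space $V\subset L^1[0,1]$ of dimension $K\ge2$ that contains the constants. Under $\mathbb P_f$ we observe a Poisson process $N$ on $[0,1]\times\mathbb R$ with intensity $n\mathbf 1\{y\ge f(x)\}$, where $n>0$ is known. Put $\theta(f)=\int_0^1f$. The minimax risk of a linear functional $\ell$ is

$$\mathcal R_V(\ell)=\inf_T\sup_{f\in V}\mathbb E_f\big(T-\ell(f)\big)^2 .$$

By a theorem of Lewis [1], $V$ has a basis $\phi=(\phi_1,\dots,\phi_K)^\top$ such that $\int_0^1\phi\phi^\top/w=I$, where $w=|\phi|$ is the Euclidean norm. Fix such a basis, and let $\nu$ be the image of $w(x)\,dx$ under $x\mapsto\phi(x)/w(x)$. Then

$$\int uu^\top\,\nu(du)=I,\qquad \nu(S^{K-1})=K. \tag{1}$$

With $k(u,v)=\langle u,v\rangle^2$, define

$$d(\ell)=\sum_{j=1}^K\ell(\phi_j)^2,\qquad \mathcal E=\operatorname*{ess\,sup}_{u\sim\nu}\int_{\{1/2\le k(u,v)<1\}}\log\frac1{1-k(u,v)}\,\nu(dv).$$

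The *energy* $\mathcal E$ measures the presence of directions that are nearly, but not exactly, collinear.

For a partition into bins $I_j$ of widths $\Delta_j$ we take $\phi_j=\mathbf 1_{I_j}/\Delta_j$, so that $d(\theta)=K$ and $\mathcal E=0$. Call a model *balanced* if it has an $L^2$-orthonormal basis $(e_j)$ with $\sum_je_j^2=K$ almost everywhere, that is, if its Christoffel function is constant. We then take $\phi_j=\sqrt K e_j$, and again $d(\theta)=K$. Equal bins, trigonometric polynomials, and spans of Walsh functions including $1$ are balanced.

For partitions, Reiß and Schmidt-Hieber [2] obtained an exponential posterior approximation, with bias correction $K/n$ and variance $K/n^2$ for $\theta$. Ferudun [3] extended its range on equal bins to $K=o(n^{2/3})$, and showed with a Laplace prior that this range is sharp. We ask how far the variance and the range can be improved by another model of the same dimension.

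The lower bounds of Reiß and Selk [4] for Hölder classes use perturbations with disjoint supports, which a general linear model does not contain. Yi and Neykov [5] study dimension dependence for the whole coefficient vector in regression with uniform noise. Woodroofe [6] found the rate $(J\log J)^{-1/2}$ for a location parameter from $J$ observations whose density vanishes linearly at its endpoint, and Weiss and Wolfowitz [7] proved efficiency. Our example rests on their phenomenon. The main theorem shows that no model can gain more.

Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *There are $c>0$ and a sequence $\varepsilon_K\to0$ such that, for every $n>0$, every model $V$ of dimension $K$ and every linear functional $\ell$,*

$$n^2\,\mathcal R_V(\ell)\ge\frac{c\,d(\ell)}{1+\mathcal E}, \tag{2}$$

$$n^2\,\mathcal R_V(\ell)\ge\frac{(2-\varepsilon_K)\,d(\ell)}{\log K}. \tag{3}$$

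*Both bounds remain true when the truth is restricted to the functions $n^{-1}\langle a,\phi\rangle$ with $|a|\le3\sqrt K$.*

In a balanced model these functions are bounded by $3K^{3/2}/n$. Theorem 8 shows that the dependence on $\mathcal E$ in (2) and the constant in (3) are optimal. In particular,

$$\inf_{V\text{ balanced},\ \dim V=K}\ \mathcal R_V(\theta)=(2+o(1))\,\frac{K}{n^2\log K}.$$

Corollary 7 and Theorem 8 give the corresponding limits for prior sensitivity. We do not claim that (2) has the correct order in each individual model, and we treat only truths that belong to $V$.

## 2 A two-sided transport estimate

Write $f_a=n^{-1}\langle a,\phi\rangle$, $\mathbb P_a=\mathbb P_{f_a}$ and $\beta=\int u\,\nu(du)$, so that $n\theta(f_a)=\langle\beta,a\rangle$. We may assume $\ell\neq0$. Then $n\ell(f_a)=\sqrt{d(\ell)}\,\langle e,a\rangle$ for a unit vector $e$.

Give an observed point $(x,y)$ the direction $u=\phi(x)/w(x)$ and the height $h=ny/w(x)$. Define its gap, and the admissible region, by

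$$y_i(a)=h_i-\langle u_i,a\rangle,\qquad\Omega=\{a:y_i(a)>0\text{ for all }i\}.$$

Under $\mathbb P_a$, the pairs $(u_i,y_i(a))$ form a Poisson process with intensity $\nu(du)\,dy$ on $S^{K-1}\times(0,\infty)$. Almost surely the number of heights below $h$ is finite and grows linearly in $h$, so $\Omega$ is open and convex.

The Poisson void probability gives

$$e^{\langle\beta,a'\rangle}\mathbf 1\{a'\in\Omega\}\,d\mathbb P_a=e^{\langle\beta,a\rangle}\mathbf 1\{a\in\Omega\}\,d\mathbb P_{a'}, \tag{4}$$

since both sides equal $\exp(n\int f_a\wedge f_{a'})\,d\mathbb P_{f_a\vee f_{a'}}$. Hence a prior density $\pi$ has posterior density proportional to $\pi(a)e^{\langle\beta,a\rangle}\mathbf 1_\Omega(a)$; see also [2, (2.1)]. In Sections 2–4 the prior is $N(0,I)$, the posterior density is $\rho$, and $\mathbb P,\mathbb E$ refer to the joint law of $a$ and the data.

We shall move $a$ in two opposite directions, so that the linear term in $\log\rho$ cancels. This device is due to Pfister [8]. Richthammer [9] and Miłoś and Peled [10] adapted it to hard constraints. Our displacement is defined by a resolvent, in the manner of the Dikin direction in interior-point methods.

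Let $\omega:(0,\infty)\to(0,\infty)$ be a $C^1$ function such that, for some $p>0$,

$$p\le\kappa(y):=-\frac{\omega'(y)}{\omega(y)}\le p+\frac1y,\qquad \mu:=\int_0^\infty\omega(y)\,dy<\infty. \tag{5}$$

For $a\in\Omega$ write $\omega_i=\omega(y_i)$ and $\kappa_i=\kappa(y_i)$, and put

$$H=\sum_i\omega_iu_iu_i^\top,\qquad A=(I+H)^{-1},\qquad X=Ae,$$

$$\xi(u)=\langle u,X\rangle,\qquad q(u)=u^\top Au,\qquad W=\sum_i\kappa_i^2\,\omega_i\,\xi(u_i)^2q(u_i).$$

Since $\omega$ and $\omega'$ decay exponentially, $X$ is $C^1$ on $\Omega$. From $0\prec A\preceq I$, (1) and Cauchy–Schwarz,

$$\int\xi^2d\nu=|X|^2\le1,\qquad \xi(u)^2\le|Au|^2\le q(u)\le1,\qquad \frac1{q(u)}\le z^\top A^{-1}z\ \text{ if }\langle z,u\rangle=1. \tag{6}$$

**Lemma 2.** *Let $0<\gamma\le1/6$ and $0<t\le\gamma/p$, and put $G=\{a\in\Omega:t|\xi(u_i)|<\gamma y_i\text{ for all }i\}$. There is a function $D:\Omega\to[0,1]$ with*

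$$1-D\le\mathbf 1_{G^c}+\frac{t^2}2\Big(1+\frac W{1-4\gamma^2}\Big)$$

*such that, for all measurable $F_+,F_-\ge0$,*

$$\int D(a)\sqrt{F_+(a+tX)F_-(a-tX)}\,\rho(a)\,da\le\frac12\int(F_++F_-)\,\rho\,da .$$

*Proof.* The set $G$ is open, and both maps $a\mapsto a\pm tX$ send it into $\Omega$. We first show that they are injective on $G$.

Suppose that $a+sX=\tilde a+s\tilde X$, where $s=\pm t$, $a,\tilde a\in G$, and tildes denote evaluation at $\tilde a$. Put $z=\tilde a-a=s(X-\tilde X)$. Comparing $y_i$ and $\tilde y_i$ with the gap of the common image gives $1/2\le y_i/\tilde y_i\le2$. With $b_i=p+1/\min(y_i,\tilde y_i)$, both $tb_i|\langle u_i,X\rangle|$ and $tb_i|\langle u_i,\tilde X\rangle|$ are therefore at most $3\gamma\le1/2$. By (5),

$$|\log(\tilde\omega_i/\omega_i)|\le b_i|\langle u_i,z\rangle|\le1,\qquad\text{so}\qquad|\tilde\omega_i-\omega_i|\le2\omega_ib_i|\langle u_i,z\rangle| .$$

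The identity $(I+H)(X-\tilde X)=(\tilde H-H)\tilde X$ now yields

$$z^\top(I+H)z=s\sum_i(\tilde\omega_i-\omega_i)\langle u_i,\tilde X\rangle\langle u_i,z\rangle\le z^\top Hz .$$

Thus $z=0$.

Next put $c_i=\kappa_i\xi(u_i)$ and $v_i=\sqrt{\omega_i}A^{1/2}u_i$. The derivative of $X$ is $-A\sum_ic_i\omega_iu_iu_i^\top$. It is similar to $-B$, where $B=\sum_ic_iv_iv_i^\top$. Since $\sum_iv_iv_i^\top=I-A\preceq I$, we have $t\|B\|\le t\sup_i|c_i|\le2\gamma$ on $G$, and

$$\operatorname{tr}B^2=\sum_{i,j}c_ic_j\langle v_i,v_j\rangle^2\le\sum_{i,j}c_i^2\langle v_i,v_j\rangle^2\le\sum_ic_i^2|v_i|^2=W .$$

The Jacobians $J_\pm=\det(I\mp tB)$ are thus positive on $G$, and

$$\exp\Big(-\frac{t^2W}{1-4\gamma^2}\Big)\le J_+J_-\le1 .$$

Also $\sqrt{\rho(a+tX)\rho(a-tX)}=\rho(a)e^{-t^2|X|^2/2}$ on $G$. Take $D=\mathbf 1_G\sqrt{J_+J_-}\,e^{-t^2|X|^2/2}$. A change of variables gives $\int_G(F_\pm\rho)(a\pm tX)J_\pm\,da\le\int F_\pm\rho\,da$. The arithmetic–geometric mean inequality completes the proof. $\square$

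**Proposition 3.** *In the setting of Lemma 2, suppose that $\sigma>0$, $\tau=t/\sigma\le1$ and*

$$\frac{2\,\mathbb P(a\notin G)}{t^2}+1+\frac{\mathbb EW}{1-4\gamma^2}\le\frac1{\sigma^2}. \tag{7}$$

*For any estimator $T$, put $Z=(\langle e,a\rangle-T)/\sigma$. Then for all $s,x>0$,*

$$2s\big(\mathbb P(|Z|\le x)-\mu\big)\le1+s^2\,\mathbb E\min(Z^2,x^2)+C_{s,x}\,\tau, \tag{8}$$

*where $C_{s,x}$ depends only on $s$ and $x$.*

*Proof.* Put $\alpha=\langle e,X\rangle\in[0,1]$. Since $A\succeq I-H$ and $\mathbb EH=\mu I$, we have $\mathbb E(1-\alpha)\le\mu$. By (7), $\mathbb E(1-D)\le\tau^2/2$.

Let $\psi$ be the identity truncated at $\pm(x+\tau)$, and apply Lemma 2 with $F_\pm=\exp(\pm s\tau\psi(Z))$. The square root in the lemma equals

$$\exp\Big(\frac{s\tau}2\big[\psi(Z+\tau\alpha)-\psi(Z-\tau\alpha)\big]\Big)\ge1+s\tau^2\alpha\mathbf 1\{|Z|\le x\}.$$

Averaging over the data gives

$$1-\frac{\tau^2}2+s\tau^2\Big(\mathbb P(|Z|\le x)-\mu-\frac{\tau^2}2\Big)\le\mathbb E\cosh(s\tau\psi(Z))\le1+\frac{s^2\tau^2}2\mathbb E\min(Z^2,x^2)+C_{s,x}\tau^3 .$$

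Subtract one and divide by $\tau^2/2$. $\square$

To verify (7) we use Mecke's formula [11, Theorem 4.1]. For a Poisson process $\eta$ with intensity measure $m$ and $F\ge0$, it states that

$$\mathbb E\sum_{z\in\eta}F(z,\eta)=\int\mathbb EF(z,\eta+\delta_z)\,m(dz).$$

From now on, a subscript $+$ on $A,X,\xi,q$ denotes the value after adding a point with direction $v$ and weight $\omega$. The rank-one inversion formula gives

$$X_+=X-\frac{\omega\,\xi(v)}{1+\omega q(v)}Av,\qquad\xi_+(v)=\frac{\xi(v)}{1+\omega q(v)},\qquad q_+(v)=\frac{q(v)}{1+\omega q(v)}. \tag{9}$$

Regard $\kappa$ as a function of $\omega$, so that $\omega\,|dy|=|d\omega|/\kappa$. Mecke's formula and (9) give

$$\mathbb EW=\mathbb E\int\xi^2\int_0^{\omega(0+)}\frac{\kappa\,q}{(1+\omega q)^3}\,d\omega\,d\nu . \tag{10}$$

The two parts of Theorem 1 come from two choices of $\omega$.

## 3 The bound without a logarithm

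Assume $\mathcal E<\infty$ and take $\omega(y)=(e^{3py/2}-1)^{-2/3}$. Then $\kappa=p(1+\omega^{3/2})$, condition (5) holds, and $\mu\le3/p$.

**Lemma 4.** *If $p\ge C(1+\mathcal E)$ for a sufficiently large absolute constant $C$, then $\mathbb E\int\xi^2q^{-3/2}d\nu\le6$.*

*Proof.* The kernel $k$ is symmetric, takes values in $[0,1]$, and satisfies $\int k(u,v)\,\nu(dv)=1$ by (1). Its iterates $k_j$ with respect to $\nu$, starting from $k_1=k$, have the same properties. Hence $r=\sum_{j\ge1}2^{1-j}k_j$ is symmetric and satisfies

$$k\le r\le2,\qquad\int r(u,v)\,\nu(dv)=2,\qquad\int r(u,v)k(v,u')\,\nu(dv)\le2r(u,u').$$

Put $\Theta(u)=1+\sum_i\omega_ir(u,u_i)$. Then

$$\frac1{q(u)}\le u^\top A^{-1}u\le\Theta(u),\qquad\int r(u,v)\,v^\top A^{-1}v\,\nu(dv)\le2\Theta(u). \tag{11}$$

Write $g=\xi^2/q$, so that $\xi^2\le g\le1$. By (11) it suffices to bound

$$M=\mathbb E\int g\,\Theta^{1/2}\,d\nu .$$

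This quantity is finite, because $\mathbb E\Theta(u)=1+2\mu$.

Where $\Theta\le2$ the integrand is at most $3\xi^2$. Elsewhere $\Theta^{1/2}\le2(\Theta-1)\Theta^{-1/2}\le2(\Theta-1)q^{1/2}$. Apply Mecke's formula to the sum $\Theta-1$ to obtain

$$M\le3+\frac2p\,\mathbb E\iint r(u,v)\,\Psi(u,v)\,\nu(du)\nu(dv),\qquad\Psi(u,v)=\int_0^\infty\frac{\xi_+(u)^2}{\sqrt{q_+(u)}}\,\frac{d\omega}{1+\omega^{3/2}} .$$

If $v=\pm u$, then (9) gives $\Psi(u,v)\le3g(u)$. Otherwise put $\delta=1-k(u,v)>0$ and $S=u^\top A^{-1}u+v^\top A^{-1}v\ge2$. By (6) and (9), $|X_+-X|^2\le g(v)$, so

$$\xi_+(u)^2\le2g(u)+2g(v).$$

Apply the last inequality of (6) to $A_+$ with two test vectors: $z=u$, and $z=(u-\langle u,v\rangle v)/\delta$, which is orthogonal to $v$. This gives

$$1/q_+(u)\le\min\{S+\omega,\ 2S/\delta^2\}.$$

Splitting the integral defining $\Psi$ at $\omega=S$ and $\omega=S/\delta^2$, we obtain

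$$\Psi(u,v)\le C\big(g(u)+g(v)\big)\big(\sqrt S+\mathbf 1\{\delta>0\}\log(1/\delta)\big).$$

This bound also covers $v=\pm u$, and its right side is symmetric in $u$ and $v$.

By Cauchy–Schwarz and (11), $\int r(u,v)\sqrt S\,\nu(dv)\le\sqrt{8\Theta(u)}$. Separating $k<1/2$ from $k\ge1/2$ gives

$$\int_{\{\delta>0\}}r(u,v)\log(1/\delta)\,\nu(dv)\le2\log2+2\mathcal E$$

for $\nu$-almost every $u$. Consequently $M\le3+C(1+\mathcal E)M/p$. Since $M$ is finite, $M\le6$ once the coefficient of $M$ is at most $1/2$. $\square$

*Proof of (2).* Take $\gamma=1/6$ and $p=C(1+\mathcal E)$, with $C$ so large that Lemma 4 applies and $\mu\le1/8$. The inner integral in (10) is at most $Cpq^{-3/2}$, so $\mathbb EW\le Cp$.

Since $\omega(y)\ge c(py)^{-2/3}$ for $y\le1/p$, we also have

$$\mathbb E\sum_i\frac{\xi(u_i)^2}{y_i^2}=\mathbb E\int\xi^2\int_0^\infty\frac{dy}{y^2(1+\omega(y)q)^2}\,d\nu\le Cp\,\mathbb E\int\xi^2q^{-3/2}d\nu<\infty .$$

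By dominated convergence,

$$\frac{\mathbb P(a\notin G)}{t^2}\le\frac1{\gamma^2}\,\mathbb E\sum_i\frac{\xi(u_i)^2}{y_i^2}\mathbf 1\{t|\xi(u_i)|\ge\gamma y_i\}\longrightarrow0\qquad(t\downarrow0).$$

Thus (7) holds for all small $t$ with $\sigma^{-2}=C(1+\mathcal E)$. Take $s=4$ and $x=1/4$ in (8), and let $t\downarrow0$. Every estimator then satisfies

$$\mathbb P(|Z|\le1/4)\le3/8. \tag{12}$$

As $\mathbb P(|a|>3\sqrt K)\le1/9$, it follows that $\mathbb E[Z^2\mathbf 1\{|a|\le3\sqrt K\}]\ge1/32$. This proves (2), including the restricted form. $\square$

As an example, consider trigonometric polynomials of degree at most $(K-1)/2$, with $K\ge3$ odd. Points at signed circular distance $x\in[-1/2,1/2]$ have

$$\langle u,v\rangle=\frac1K\sum_{|j|\le(K-1)/2}\cos2\pi jx=\frac{\sin\pi Kx}{K\sin\pi x}.$$

The last expression shows that $k\ge1/2$ forces $K|x|\le1$. On that range $\langle u,v\rangle\ge0$, and the cosine sum gives $1-k\ge1-\langle u,v\rangle\ge K^2x^2/2$. Hence $\mathcal E\le\int_{-1}^1\log(2/s^2)\,ds<6$. Together with Lemma 6 below, this gives $cK\le n^2\mathcal R_V(\theta)\le K$.

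## 4 The constant in the logarithmic bound

The constant in (3) depends on the factor $2$ in the next estimate, which needs no assumption on the energy.

**Lemma 5.** *If $\omega$ satisfies (5) with $\mu<1/2$, then*

$$U:=\mathbb E\int\xi^2\Big(\frac1q-1\Big)d\nu\le\frac{2\mu}{(1-\sqrt{2\mu})^2}.$$

*Proof.* By (6), $U\le K$ and $1/q(u)-1\le\sum_i\omega_ik(u,u_i)$. Mecke's formula gives

$$U\le\int_0^\infty\omega(y)\,\mathbb E\iint k(u,v)\,\xi_+(u)^2\,\nu(du)\nu(dv)\,dy. \tag{13}$$

Fix $y$ and put $s=\omega/(1+\omega)$. By (9),

$$\xi_+(u)=\big[\xi(u)-s\langle u,v\rangle\xi(v)\big]-\xi(v)\langle u,z_v\rangle,\qquad z_v=\frac{\omega Av}{1+\omega q(v)}-sv .$$

We estimate the two terms in $L^2(\mathbb P\otimes k\,d\nu\,d\nu)$. For the bracket, observe that

$$\iint\langle u,v\rangle^3\xi(u)\xi(v)\,\nu(du)\nu(dv)=\Big|\int\xi(u)\,u^{\otimes3}\,\nu(du)\Big|^2\ge0 .$$

The cross term in its squared norm is therefore nonpositive. Each of the two square terms is at most one, so the bracket has norm at most $\sqrt2$.

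For the second term write $q=q(v)$. The component of $z_v$ along $v$ has absolute value at most $1-q$. The orthogonal component has squared length at most $q^{-2}(|Av|^2-q^2)\le1/q-1$. Hence $|z_v|^2\le2(1/q-1)$, and the second term has norm at most $\sqrt{2U}$.

Now (13) gives $\sqrt U\le\sqrt{2\mu}\,(1+\sqrt U)$, which is the assertion. $\square$

*Proof of (3).* Put $\lambda=\log K$. All limits are taken as $K\to\infty$, uniformly in $V$, $e$ and the estimator. Set

$$p=\lambda^{1/2},\qquad b=\lambda^{9/8},\qquad\gamma=\lambda^{-1/8},\qquad\omega_1=\lambda^{1/4},\qquad\omega_0=\sqrt K\,e^{3\sqrt\lambda}.$$

Let $\omega$ solve

$$\omega'=-\kappa\omega,\qquad\kappa=p+b\max(\omega-\omega_1,0),\qquad\omega(0)=\omega_0 .$$

While $\omega>\omega_1$ we have $-\omega'\ge b(\omega-\omega_1)^2$, so $b(\omega-\omega_1)\le1/y$. Thus (5) holds, and

$$b\mu=\frac{b\omega_1}p+\log\Big(1+\frac{b(\omega_0-\omega_1)}p\Big)=\Big(\frac12+o(1)\Big)\lambda .$$

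In particular $\mu\to0$, and Lemma 5 gives $U\le(2+o(1))\mu$.

The inner integral in (10) equals

$$\frac p2+\frac b{2q(1+\omega_1q)}=\frac p2+\frac b2\Big(\frac1q-\frac{\omega_1}{1+\omega_1q}\Big)\le\frac p2+\frac b2\Big(\frac1q-1\Big)+\frac b{2\omega_1}.$$

Consequently

$$\mathbb EW\le\frac p2+\frac b{2\omega_1}+\frac{bU}2\le\Big(\frac12+o(1)\Big)\lambda. \tag{14}$$

It remains to choose $t$. By Mecke's formula and (9),

$$\mathbb P(a\notin G)\le\mathbb E\int\operatorname{Leb}\{y>0:\gamma y(1+\omega(y)q)\le t|\xi|\}\,d\nu .$$

Every $y$ in this set is at most $t|\xi|/\gamma$. Since $\kappa\le b(1+\omega)$, the derivative of $1/(1+\omega)$ is at most $b$, whence

$$\frac q{1+\omega q}\le\frac1{1+\omega}\le\frac1{\omega_0}+by .$$

Every $y$ in the set therefore also satisfies $\gamma qy\le t|\xi|(\omega_0^{-1}+by)$. If $2bt|\xi|\le\gamma q$, this forces $y\le2t|\xi|/(\gamma\omega_0q)$. Hence

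$$\mathbb P(a\notin G)\le\frac{2t}{\gamma\omega_0}\,\mathbb E\int\frac{|\xi|}q\,d\nu+\Xi(t),\qquad\Xi(t)=\frac t\gamma\,\mathbb E\int|\xi|\,\mathbf 1\{2bt|\xi|>\gamma q\}\,d\nu. \tag{15}$$

Restrict $t$ to $[e^{-2\sqrt\lambda},e^{-\sqrt\lambda}]$, so that $t\le\gamma/p$ for large $K$. By Cauchy–Schwarz and $\mathbb E(1/q)\le1+\mu$,

$$\mathbb E\int\frac{|\xi|}q\,d\nu\le\sqrt{(1+U)(1+\mu)K}.$$

The choice of $\omega_0$ thus makes the first term in (15) $o(t^2)$. For the second, Tonelli's theorem gives

$$\int_0^\infty\frac{\Xi(t)}{t^2}\,\frac{dt}t=\frac{2b}{\gamma^2}\,\mathbb E\int\frac{\xi^2}q\,d\nu\le\frac{2b(1+U)}{\gamma^2}.$$

Our interval has $dt/t$-measure $\sqrt\lambda$. It therefore contains a $t$ with $\Xi(t)/t^2\le C\lambda^{7/8}$.

For this $t$, (14) and (15) give (7) with $\sigma^{-2}=(1/2+o(1))\lambda$, and $\tau\to0$. Proposition 3 first shows that (12) holds for this $\sigma$ when $K$ is large.

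Next fix $x$, take $s=1$ in (8), and use $\mathbb P(|Z|>x)\le x^{-2}\mathbb E\min(Z^2,x^2)$. This yields

$$\mathbb E\min(Z^2,x^2)\ge\frac{1-o(1)}{1+2/x^2}.$$

The loss is bounded and $\mathbb P(|a|>3\sqrt K)\to0$, so the same bound holds on the event $|a|\le3\sqrt K$. Let $K\to\infty$ and then $x\to\infty$. Since $\sigma^2=(2+o(1))/\log K$, this proves (3). $\square$

## 5 The integral posterior and prior sensitivity

Let $Q$ be the flat-prior posterior, with density proportional to $e^{\langle\beta,a\rangle}\mathbf 1_\Omega(a)$. For a partition it is the exponential reference law of [2, 3]. Write $N+f$ for the data translated vertically by $f$. Call an estimator $T$ *equivariant* if $T(N+f)=T(N)+\theta(f)$ for all $f\in V$.

The next lemma combines Pitman's invariance argument with the varentropy inequality of Nguyen and Wang. That inequality states that if $Y$ has a log-concave density $h$ on $\mathbb R^K$, then $\operatorname{Var}(\log h(Y))\le K$; see [12].

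**Lemma 6.** *Almost surely, $Q$ is a probability measure and $\theta$ attains its maximum on $\overline\Omega$. If $N\sim\mathbb P_0$ and $a$ is drawn from $Q$ given $N$, then*

$$N-f_a\sim\mathbb P_0. \tag{16}$$

*Consequently the $Q$-quantiles of $\theta$ have exact frequentist coverage, and*

$$\mathcal R_V(\theta)\le\mathbb E_0\operatorname{Var}_Q(\theta)\le K/n^2 .$$

*Proof.* Suppose that a set $\overline\Omega\cap\{\langle\beta,a\rangle\ge-s\}$ is unbounded. By convexity there is $z\ne0$ with $\langle\beta,z\rangle\ge0$ and $\langle u_i,z\rangle\le0$ for all $i$. The $u_i$ are almost surely dense in the support of $\nu$, and $\beta=\int u\,d\nu$. So $\langle u,z\rangle=0$ on that support, contradicting (1). These convex sets are therefore compact, and their volumes grow at most polynomially in $s$. This proves the first assertion.

Let $\mathcal Z(N)$ be the normalizer of $Q$. By (4), the joint law of $(N,a)$ is $\mathcal Z(N)^{-1}\mathbf 1\{0\in\Omega(N)\}\,\mathbb P_a(dN)\,da$. Put $N'=N-f_a$, so that $\mathcal Z(N)=e^{\langle\beta,a\rangle}\mathcal Z(N')$. The joint law of $(N',a)$ is then

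$$\mathcal Z(N')^{-1}e^{-\langle\beta,a\rangle}\mathbf 1\{-a\in\Omega(N')\}\,\mathbb P_0(dN')\,da .$$

Integration over $a$ proves (16).

For equivariant $T$ we have $T(N)-\theta(f_a)=T(N')$. Thus the sampling law of its error, which does not depend on the truth, equals its averaged posterior law. Apply this to the quantiles and the mean of $\theta$ under $Q$. Finally, the log-density of $Q$ is $n\theta$ plus a constant, so the varentropy inequality gives $\operatorname{Var}_Q(n\theta)\le K$. $\square$

For $L>0$, let $\mathcal P_L$ be the class of probability densities on $V$ such that

$$|\log\pi(f)-\log\pi(f')|\le LK\|f-f'\|_1 .$$

It contains the *Laplace prior* $\pi(f)\propto\exp(-LK\|f\|_1)$. On equal bins this is the product prior of [3, Theorem 5]. There the posterior $\Pi$ approaches $Q$ uniformly over all truths when $K^3/n^2\to0$, by [3, Proposition 3]. Write $\Pi^\theta$ and $Q^\theta$ for the marginal laws of $\theta$, and $d_{\rm TV}$ for the largest difference in the probability of an event.

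**Corollary 7.** *Fix $L>0$, and use the Laplace prior on models $V_n$ of dimensions $K\to\infty$. If*

$$\sup_{f\in V_n}\mathbb E_f\,d_{\rm TV}(\Pi^\theta,Q^\theta)\longrightarrow0, \tag{17}$$

*then*

$$\frac{K^2d(\theta)}{n^2\min\{1+\mathcal E,\log K\}}\longrightarrow0 .$$

*For balanced models this forces $K=o(n^{2/3}(\log n)^{1/3})$. If their energies are also bounded, it forces $K=o(n^{2/3})$.*

*Proof.* Take the constant truth $-B$ and translate the data and the parameter by $B$. The data then have law $\mathbb P_0$, and the posterior has density proportional to

$$\exp\Big(LK\theta(f)-2LK\int_0^1\max(f-B,0)\Big)$$

with respect to $Q$. As $B\to\infty$ this increases to $e^{LK\theta}$, which is bounded on $\Omega$.

The estimator $T=(LK)^{-1}\log\mathbb E_Qe^{LK\theta}$ is equivariant. By monotone convergence and (16), the supremum in (17) is at least

$$\tfrac12\,\mathbb E_0\mathbb E_Q\big|e^{LK(\theta-T)}-1\big|=\tfrac12\,\mathbb E_0\big|e^{-LKT}-1\big| .$$

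Hence $KT\to0$ in $\mathbb P_0$-probability. On the other hand, equivariance and (12) give

$$\mathbb P_0\Big(|T|>\frac{\sigma\sqrt{d(\theta)}}{4n}\Big)\ge\frac58$$

for the value of $\sigma$ in Section 3 and, when $K$ is large, for that in Section 4. Thus $K\sigma\sqrt{d(\theta)}/n\to0$ for both values. $\square$

This corollary uses uniformity over all truths, as in [3, Proposition 3]. We do not assert it for truths confined to a fixed sup-norm ball.

## 6 Haar models attaining the bounds

Divide $[0,1]$ into $B$ equal blocks, and each block into $J$ equal bins. Let $V_{B,J}$ be spanned by the block indicators and by one Haar function per bin, equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. This model is balanced and has dimension $K=B(J+1)$.

The measure $\nu$ has one atom of mass $(J+1)/(2J)$ for each half-bin. The two halves of a bin have directions with inner product $-(J-1)/(J+1)$. All other inner products between distinct atoms are $0$ or $1/(J+1)$. For $J\ge6$, therefore,

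$$\mathcal E=\frac{J+1}{2J}\log\frac{(J+1)^2}{4J}=\Big(\frac12+o(1)\Big)\log J .$$

**Theorem 8.** *As $J\to\infty$, uniformly in $B$ and $n$,*

$$n^2\,\mathcal R_{V_{B,J}}(\theta)\le n^2\,\mathbb E_0\operatorname{Var}_Q(\theta)\le(2+o(1))\frac K{\log J}=(1+o(1))\frac K{\mathcal E}. \tag{18}$$

*For $B=1$ and all sufficiently large $J$, every prior in $\mathcal P_L$ satisfies*

$$\sup_{f\in V_{1,J}}\mathbb E_f\,d_{\rm TV}(\Pi^\theta,Q^\theta)\le\frac{CLK^{3/2}}{n\sqrt{\log K}}. \tag{19}$$

*In particular, for $B=1$, fixed $L$ and $K\to\infty$, the Laplace prior satisfies (17) if and only if $K=o(n^{2/3}(\log n)^{1/3})$. In that range, for all priors in $\mathcal P_L$, equal-tailed credible intervals of a fixed level have asymptotically nominal coverage and length $O_P(\sqrt{K/\log K}/n)$, uniformly over the truth.*

*Proof.* Under $Q$ the blocks are independent. In one block, let $\vartheta$ be the mean level, $b_j$ the Haar coefficients, and $m_j^\pm$ the lowest observed ordinates over the two halves of bin $j$. The constraints $\vartheta\pm b_j<m_j^\pm$ say that

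$$b_j=\frac{m_j^+-m_j^-}2+s_j(\bar m_j-\vartheta),\qquad|s_j|<1,\qquad\vartheta<\bar m_j:=\frac{m_j^++m_j^-}2. \tag{20}$$

The Haar coefficients do not affect $\theta$. So under $Q$ the $s_j$ are independent uniform variables, independent of $\vartheta$.

Under $\mathbb P_0$, the variables $G_j=n\bar m_j/(BJ)$ are independent with law $\mathrm{Gamma}(2,1)$. The block contributes $Jz$ to $n\theta$, where $z=n\vartheta/(BJ)$. The $Q$-density of $z$ is proportional to

$$e^{Jz}\prod_{j=1}^J(G_j-z),\qquad z<\min_jG_j .$$

This is a location problem of the type studied in [6, 7]. We need a bound on the expected variance, and prove it directly.

The Brascamp–Lieb inequality [13] bounds the variance of a density $e^{-h}$ on an interval, with $h''>0$, by the mean of $1/h''$. Combining it with (16) gives

$$\mathbb E_0\operatorname{Var}_Q(z)\le\mathbb E_0\mathbb E_Q\Big(\sum_j(G_j-z)^{-2}\Big)^{-1}=\mathbb E_0\Big(\sum_jG_j^{-2}\Big)^{-1}.$$

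Put $Y_j=G_j^{-2}\mathbf 1\{G_j\ge J^{-1/2}\}$. Then $\mathbb E_0Y_j=\frac12\log J+O(1)$ and $\mathbb E_0Y_j^2\le J/2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's bound give

$$\mathbb P_0\Big(\sum_jY_j\le J\,\mathbb E_0Y_1-J(\log J)^{3/4}\Big)\le\exp\big(-(\log J)^{3/2}\big).$$

On this exceptional event use $(\sum_jG_j^{-2})^{-1}\le G_1^2$ and Cauchy–Schwarz. We obtain $\mathbb E_0\operatorname{Var}_Q(z)\le(2+o(1))/(J\log J)$. Multiplication by $BJ^2$ and Lemma 6 prove (18).

Now let $B=1$, so that $\vartheta=\theta$. With the $s_j$ in (20) held fixed, a change $\delta$ in $\theta$ changes $f$ by $\delta(1\mp s_j)$ on the halves of bin $j$. This change has $L^1$ norm $|\delta|$. After averaging $\pi$ over the $s_j$, it follows that $\log(d\Pi^\theta/dQ^\theta)$ is $LK$-Lipschitz. Hence

$$d_{\rm TV}(\Pi^\theta,Q^\theta)\le\min\Big\{1,\ \mathbb E_Qe^{LK|\theta-\mathbb E_Q\theta|}-1\Big\}\le CLK\sqrt{\operatorname{Var}_Q(\theta)} .$$

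The last step holds because a log-concave law has exponential tails on the scale of its standard deviation, with absolute constants. Taking expectations and using (18) proves (19). The necessity of the stated range is Corollary 7.

By Lemma 6, the distribution function of $Q^\theta$ evaluated at the true integral is uniform on $(0,1)$. That of $\Pi^\theta$ differs from it by at most $d_{\rm TV}(\Pi^\theta,Q^\theta)$, which proves the coverage statement. The length bound follows from (18), (19) and Chebyshev's inequality. $\square$

Taking $B=1$ in (18) matches the constant in (3). Varying $B$ and $J$ matches (2), up to a constant factor, for energies of every order between $1$ and $\log K$.

The class $\mathcal P_L$ on $V_{1,J}$ includes ordinary product priors. Indeed $|\theta|+\sum_j|b_j|\le K\|f\|_1$, so one may draw $\theta,b_1,\dots,b_J$ independently from any fixed density whose logarithm is $L$-Lipschitz.

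## 7 An exact identity that characterizes partitions

Let $\hat\theta$ be the maximum of $\theta$ over $\overline\Omega$, that is, the maximum likelihood estimator. For a partition, $n(\hat\theta-\theta)$ has law $\mathrm{Gamma}(K,1)$ [2, 3]. The resulting correction $K/n$ is too large in every other model. The inequality below is a counterpart of a bound of Dyer, Frieze and McDiarmid [14] for random linear programs; our interest is in the equality case.

**Proposition 9.** *In every model, $\mathbb E_f\hat\theta-\theta(f)\le K/n$ for all $f\in V$. Equality holds if and only if $V$ consists of the step functions on a measurable partition of $[0,1]$ into $K$ sets.*

*Proof.* Let $\hat a$ be a maximizer, and for $s>0$ put

$$\Omega_s=\{(a-\hat a)/s:\ a\in\overline\Omega,\ \langle\beta,\hat a-a\rangle=s\}.$$

By convexity these compact convex sets decrease with $s$. Under $Q$, the variable $n(\hat\theta-\theta)$ has density proportional to $s^{K-1}e^{-s}\operatorname{vol}_{K-1}(\Omega_s)$. Its mean is therefore at most $K$. Equality requires the volume to be constant, in which case $\overline\Omega$ is a cone with apex $\hat a$. Since $\hat\theta$ is equivariant, (16) proves the inequality and shows that equality forces $\overline\Omega$ to be a cone almost surely.

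Suppose that the support of $\nu$ contains $K+1$ distinct points, and choose neighbourhoods of them with disjoint closures. With positive $\mathbb P_0$-probability, each neighbourhood contains the direction of exactly one observation with height in $(1,1+\varepsilon)$, while all other heights exceed $2$. For small $\varepsilon$, each of these $K+1$ points $h_iu_i$ lies in $\overline\Omega$. The hyperplanes $\langle u_i,a\rangle=h_i$ then support $\overline\Omega$, so they all contain the apex if $\overline\Omega$ is a cone. This has probability zero, because the $K+1$ heights have a joint density given the directions.

Equality and (1) therefore force $\nu$ to be supported on exactly $K$ linearly independent directions. If $I_j$ is the set on which $\phi/w$ equals the $j$th direction, then $V$ is spanned by the functions $w\mathbf 1_{I_j}$. Since $1\in V$, the function $w$ is constant on each $I_j$. The converse is the gamma identity. $\square$

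## References

[1] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Mathematica* **63** (1978), 207–212.

[2] M. Reiß and J. Schmidt-Hieber, Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery, *Annals of Statistics* **48** (2020), 1432–1451, with Supplement. Equation numbers refer to arXiv:1809.04140.

[3] A. Ferudun, A sharp prior-sensitivity threshold for fixed-partition support boundaries, preprint, 14 October 2026.

[4] M. Reiß and L. Selk, Efficient estimation of functionals in nonparametric boundary models, *Bernoulli* **23** (2017), 1022–1055.

[5] Y. Yi and M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, arXiv:2108.07630.

[6] M. Woodroofe, Maximum likelihood estimation of a translation parameter of a truncated distribution, *Annals of Mathematical Statistics* **43** (1972), 113–122.

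[7] L. Weiss and J. Wolfowitz, Maximum likelihood estimation of a translation parameter of a truncated distribution, *Annals of Statistics* **1** (1973), 944–947.

[8] C.-E. Pfister, On the symmetry of the Gibbs states in two-dimensional lattice systems, *Communications in Mathematical Physics* **79** (1981), 181–188.

[9] T. Richthammer, Translation-invariance of two-dimensional Gibbsian point processes, *Communications in Mathematical Physics* **274** (2007), 81–122.

[10] P. Miłoś and R. Peled, Delocalization of two-dimensional random surfaces with hard-core constraints, *Communications in Mathematical Physics* **340** (2015), 1–46.

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[12] M. Fradelizi, M. Madiman and L. Wang, Optimal concentration of information content for log-concave densities, in *High Dimensional Probability VII*, Birkhäuser, 2016, 45–60.

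[13] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis* **22** (1976), 366–389.

[14] M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid, On linear programs with random costs, *Mathematical Programming* **35** (1986), 3–16.
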